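# A Short Hardness Proof for Three-Dimensional Popular Matching with Cyclic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Cseh and Peters states that it is NP-hard to decide whether a three-dimensional instance with incomplete cyclic preferences has a popular matching, even with lists of length four and master lists for two of the three agent classes. We give a short proof in which each clause of a formula is a single triple and both directions of the reduction follow from one vote count. The proof also covers lists of length at most three with master lists for all three classes.

## 1 Introduction

A hardness proof for popular matchings has to defend one matching against every rival in a yes-instance, and it has to defeat every matching in a no-instance. Both tasks tend to produce case distinctions. In this paper we avoid them by constructing instances in which the relevant elections are decided by an explicit formula.

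### 1.1 Problem Setting

Agents from three classes $A$, $B$, and $C$ are to be grouped into disjoint triples with one member from each class. Preferences are *cyclic*: $A$ ranks $B$, $B$ ranks $C$, and $C$ ranks $A$. Lists are strict and may be incomplete. Two matchings are compared by letting each agent vote for the one that gives her the better partner. A matching that loses no such vote is *popular*.

### 1.2 Related Work

**Popular Matchings.** Popularity goes back to Gärdenfors [4]. Two of our tools come from the literature on matching agents in pairs. The first is to express the margin of an election through weights, as Biró, Irving, and Manlove [1] do to test popularity. The second is to compare a matching with a lottery over matchings, an idea due to Kavitha, Mestre, and Nasre [6]. For us, this amounts to adding two inequalities.

**Popularity in 3 Dimensions.** The result we reprove is Theorem 1 of Cseh and Peters [3], whose proof is the only earlier one we know of. They reduce from a bounded-occurrence version of 3SAT, using a two-state gadget of twelve agents for each variable and a gadget of nine agents for each clause. The clause gadget relies on their non-existence theorem for complete master lists and on an enumeration showing that deleting an agent restores existence. Deviations within and between the gadgets are then treated case by case.

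**Reductions from Satisfiability.** We represent a variable by the truth-setting ring from the classical reduction to three-dimensional matching, as presented by Garey and Johnson [5], and equip it with preferences. Our formulas are a special case of mixed Horn formulas, whose hardness is well known; see for example Namasivayam and Truszczyński [7].

## 2 Preliminaries

We use the model and notation of [3].

### 2.1 Input and Output Formats

**Input and Notation.** An instance consists of three agent classes $A,B,C$ of equal size. Each agent $v$ has a strict list $\succ_v$ of *acceptable* agents from the next class in the cyclic order $A\to B\to C\to A$.

**Master Lists.** A class has a *master list* if the lists of all its members are sublists of one common list. An instance is *derived from a $k$-master list* if $k$ of its classes have one. In particular, an instance derived from a 3-master list is also derived from a 2-master list.

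**Matchings.** A *triple* is a set $\{a,b,c\}$ with $a\in A$, $b\in B$, $c\in C$ such that $a$ accepts $b$, $b$ accepts $c$, and $c$ accepts $a$. The *partners* of $a,b,c$ in this triple are $b,c,a$, respectively. A *matching* is a set of disjoint triples. Every agent prefers an acceptable partner to being unmatched.

### 2.2 Optimality Concepts

Let $\operatorname{vote}_v(M',M)$ be $1$, $0$, or $-1$ according to whether $v$ is better off, equally well off, or worse off in $M'$ than in $M$. We write
$$\Delta(M',M)=\sum_v \operatorname{vote}_v(M',M)=-\Delta(M,M').$$
The matching $M$ is *popular* if $\Delta(M',M)\le 0$ for every matching $M'$.

> **3DPMI**
> **Input:** An instance with cyclic, possibly incomplete lists.
> **Question:** Is some matching of the instance popular?

### 2.3 Our Contribution

We prove the theorem of [3] in a slightly stronger form; see Table 1. Our instances are larger than those of [3], but they have no clause gadgets, and no auxiliary instance without a popular matching is needed. Instead, every matching that does not encode a truth assignment loses to one of two fixed matchings, namely those that encode "all true" and "all false".

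| | Cseh and Peters [3] | Theorem 1 below |
|---|---|---|
| List length in the statement | four | at most three, or exactly four |
| Classes with a master list | two | three |
| A clause is represented by | nine new agents | one triple of existing agents |

*Table 1. The two NP-hardness proofs for 3DPMI.*

Section 3 contains a counting identity, and Section 4 contains the reduction.

## 3 Structural Results

We first rewrite the margin of an election as a sum over triples. Fix a matching $M$. The *weight* $w_M(T)$ of a triple $T$ is the sum of the contributions of its three agents. An agent who is unmatched in $M$ contributes $1$. Any other agent contributes $2$, $1$, or $0$ if her partner in $T$ is better than, equal to, or worse than her partner in $M$, respectively.

**Lemma 1.** *For any two matchings $M$ and $M'$,*
$$\Delta(M',M)=\sum_{T\in M'}w_M(T)-3|M|.$$

*Proof.* Add $1$ to the vote of each of the $3|M|$ agents matched in $M$. An agent who is unmatched in $M'$ now counts $0$. An agent in a triple $T\in M'$ counts exactly her contribution to $w_M(T)$. ∎

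## 4 NP-Hardness

We reduce from the following problem.

> **MIXED SAT**
> **Input:** A set $X$ of at least three variables and clauses $\varphi_0,\dots,\varphi_{m-1}$, $m\ge1$. Each clause is either *positive*, of the form $x\vee y\vee z$, or *negative*, of the form $\neg y\vee\neg z$. The variables within a clause are distinct.
> **Question:** Can all clauses be satisfied simultaneously?

Its NP-hardness follows from that of 3SAT with three distinct literals per clause [5]. For each variable $x$, replace the literal $\neg x$ everywhere by a new variable $x'$, and then add the clause $\neg x\vee\neg x'$. A satisfying assignment of the old formula extends to the new one by $x'=\neg x$. A satisfying assignment of the new formula satisfies the old one, because $x'$ implies $\neg x$.

**Theorem 1.** *3DPMI is NP-hard, even if every list has at most three entries and the instance is derived from a 3-master list. The same holds with "exactly four" in place of "at most three".*

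*Proof.* Consider an instance of MIXED SAT.

**Construction.** For each variable $x$ and each index $i$ modulo $6m$, we create a *ring agent* $r_i^x$ and a *tip* $t_i^x$. Both belong to $A$, $B$, or $C$ if $i\equiv0$, $1$, or $2\pmod 3$, respectively, so the classes have equal size. The agents with superscript $x$ form the *gadget* of $x$. Their initial lists are
$$r_i^x:\ \ r_{i+1}^x\succ t_{i+1}^x,\qquad\qquad t_i^x:\ \ r_{i-2}^x .$$
This creates the *ring triples* $T_i^x=\{r_i^x,r_{i+1}^x,t_{i+2}^x\}$.

For each clause $\varphi_j$ we select agents $a_j\in A$, $b_j\in B$, $c_j\in C$ and extend the list of $a_j$ as follows. For a negative clause, $x$ denotes an arbitrary variable other than $y$ and $z$.

| $\varphi_j$ | $a_j$ | $b_j$ | $c_j$ | New list of $a_j$ |
|---|---|---|---|---|
| $x\vee y\vee z$ | $r^x_{6j}$ | $t^y_{6j+4}$ | $t^z_{6j+2}$ | $r^x_{6j+1}\succ b_j\succ t^x_{6j+1}$ |
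| $\neg y\vee\neg z$ | $r^x_{6j}$ | $t^y_{6j+1}$ | $t^z_{6j+5}$ | $b_j\succ r^x_{6j+1}\succ t^x_{6j+1}$ |

We also append $c_j$ to the end of the list of $b_j$, and $a_j$ to the end of the list of $c_j$. This creates the *clause triples* $S_j=\{a_j,b_j,c_j\}$. They are pairwise disjoint, since $S_j$ only uses indices from $6j$ to $6j+5$.

There are no other triples. To see this, view a triple as a directed 3-cycle of acceptability arcs. A 3-cycle inside one gadget contains a tip, because the ring has length at least six. This tip has only one incoming and one outgoing arc within the gadget, so the cycle is a ring triple. Any other 3-cycle has two consecutive arcs that run between gadgets. Every such arc belongs to a clause triple, and as these are disjoint, the cycle is a clause triple.

**Counting Votes.** Let $N=3m|X|$. There are $2N$ ring agents, and every triple contains one of the $N$ ring agents of even index. Hence every matching has at most $N$ triples.

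For a truth assignment $\Phi$, let $M_\Phi$ consist of the triples $T_i^x$ with $i$ even if $x$ is true, and with $i$ odd if $x$ is false. This is a matching of size $N$ that covers all ring agents. The even tips of true variables and the odd tips of false variables receive their first choice, and all other tips are unmatched.

With respect to $M_\Phi$, every ring triple has weight $3$. This is clear for the triples of $M_\Phi$. In any other $T_i^x$, agent $r_i^x$ improves, $r_{i+1}^x$ is worse off, and $t_{i+2}^x$ was unmatched, which gives $2+0+1$. The weight of a clause triple can be read off the table above. Writing $[P]=1$ if $P$ holds and $[P]=0$ otherwise, we have
$$w_{M_\Phi}(S_j)=\begin{cases}2\,[x\text{ false}]+[y\text{ false}]+[z\text{ false}]&\text{if }\varphi_j=x\vee y\vee z,\\ 2+[y\text{ true}]+[z\text{ true}]&\text{if }\varphi_j=\neg y\vee\neg z.\end{cases}\tag{1}$$
So $S_j$ has weight $4$ if $\Phi$ violates $\varphi_j$, and weight at most $3$ otherwise. By Lemma 1, every matching $M$ satisfies
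$$\Delta(M,M_\Phi)=\sum_{S_j\in M}\bigl(w_{M_\Phi}(S_j)-3\bigr)-3\,(N-|M|).\tag{2}$$

**⇒** If $\Phi$ satisfies all clauses, then the right-hand side of (2) is at most $0$ for every $M$. Thus $M_\Phi$ is popular.

**⇐** Let $M$ be popular, so that $\Delta(M,M_\Phi)\ge0$ for every $\Phi$. Suppose that $M$ contains $p$ triples of positive clauses and $q$ triples of negative clauses, and let $d=N-|M|\ge0$. For the all-true and the all-false assignment, (1) and (2) give
$$-3p+q-3d\ge0\qquad\text{and}\qquad p-q-3d\ge0,$$
respectively. Adding these yields $p=d=0$, and then the second inequality yields $q=0$.

Hence $M$ consists of $N$ ring triples, which must cover all $2N$ ring agents. An even cycle has only two perfect matchings, so $M=M_\Phi$ for some $\Phi$.

Suppose that $\Phi$ violates a clause $\varphi_j$. Then $b_j$ and $c_j$ are unmatched, and replacing the triple of $a_j$ by $S_j$ gives a matching $M'$ of size $N$. By (2), $\Delta(M',M)=1$, which contradicts the popularity of $M$. Thus $\Phi$ satisfies all clauses.

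**Master Lists.** The following orders are master lists, with each group ordered arbitrarily.

- For the agents in $B$: all ring agents of $C$, then all tips of $C$.
- For the agents in $C$: the ring agents of $A$ that lie in no clause triple, then all $a_j$, then the tips of $A$. Note that the first choice of $c_j$ is $r^z_{6j}$ or $r^z_{6j+3}$, which is in the first group because $z\ne x$.
- For the agents in $A$: the ring agents $r_i^y$ whose tip $t_i^y$ is some $b_j$, then the $b_j$ of negative clauses, then the other ring agents of $B$, then the $b_j$ of positive clauses, then the other tips of $B$. Each $r_i^y\in B$ precedes $t_i^y$, and the two initial entries in the list of $a_j$ are in the third and the fifth group.

**List Lengths.** The construction takes polynomial time and all lists have at most three entries, which proves the first statement.

For the second statement, add six groups $D_0,\dots,D_5$ of four dummy agents each to the classes $A,B,C,A,B,C$, respectively. The members of $D_k$ accept exactly the members of $D_{k+1\bmod 6}$. Extend each original list to length four by appending dummies of the appropriate class. All lists rank the dummies in one fixed order, in which we also append them to the master lists. Dummies accept only dummies, and every cycle among them has length divisible by six, so no dummy lies in a triple. The matchings and the margins between them are therefore unchanged, and the classes still have equal size. ∎

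## 5 Open Problems

Our proof uses incomplete lists to control which triples exist, so it does not answer the question of Cseh and Peters [3] about complete lists. It also does not determine the exact complexity of 3DPMI. The problem lies in $\Sigma_2^p$ by its definition, and Bullinger and Gilboa [2] proved $\Sigma_2^p$-completeness for popularity in additively separable and fractional hedonic games. It would be interesting to know whether the same holds for cyclic preferences.
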